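# The Round Complexity of Small, Staged Side Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Geffner, Oesterheld and Conitzer showed that players who promise side payments in small, capped increments can reach any efficient payoff profile that strictly Pareto improves a non-degenerate Nash equilibrium. They asked how small the cap must be. We determine the worst case, for both the cap and the number of rounds.

Fix the number of players, and suppose that each has at most $m$ actions and integer payoffs bounded by $U$, with $m$ and $U/m$ sufficiently large. Consider targets that give every player a gain of at least one unit, and caps that are common to all players and at most a small constant fraction of $U$. The worst-case number of rounds is then $U^{\Theta(m)}$ for two players and $U^{2^{\Theta(m)}}$ for three or more. The reciprocal of the threshold below which every fixed cap works obeys the same bounds.

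The lower bounds hold for the equal division of the surplus in games with a unique equilibrium, even if commitments are randomized and the cap is reset after every round. The upper bounds come from a protocol whose cap is inverse polynomial in a condition number. It uses a public random signal, but only after joint deviations.

## 1 Introduction

Parties who do not trust each other often make their concessions a little at a time. Geffner, Oesterheld and Conitzer [7] turned this practice into a protocol for normal-form games. Before choosing actions, the players go through rounds in which each can promise outcome-contingent payments of at most $\delta$, and any of them can end the process after any round. If $\delta$ is small, a deviator cannot destroy the original equilibrium in one round, so that equilibrium remains available as a threat. This lets the players reach maximum welfare and divide the gains as they wish, provided that everyone gains.

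The cap in [7] comes from a compactness argument, and the number of rounds is bounded only in terms of $\delta$. Estimating $\delta$ is one of the two problems left open there. One could hope that a tiny cap is only a temporary nuisance. If a strict equilibrium has margin $\varepsilon$, then each player can burn $\varepsilon/4$ on her deviations from it. This widens the margin and allows a larger cap in the next round. After $O(\log(1/\varepsilon))$ rounds, the cap is a constant.

We show that this acceleration is impossible in general. The reason can be seen in the following game, where $B=10^4$ and $\varepsilon>0$ is small.

**Example 1.**

| | $H$ | $T$ | $H'$ | $T'$ |
|---|---|---|---|---|
| $h$ | $(-100,\ \varepsilon)$ | $(100,\ -\varepsilon)$ | $(B-1,\ 1-\varepsilon)$ | $(B+1,\ -1-\varepsilon)$ |
| $t$ | $(100,\ -\varepsilon)$ | $(-100,\ \varepsilon)$ | $(B+1,\ -1-\varepsilon)$ | $(B-1,\ 1-\varepsilon)$ |

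In equilibrium, the row player mixes evenly and the column player mixes evenly between $H$ and $T$. Both get $0$, and they would like to share a surplus of about $B$.

Suppose that the commitments so far have changed the payoffs by at most $d$. The actions $H'$ and $T'$ keep the row player's equilibrium mixture within $O(\varepsilon+d)$ of even. The advantage of $H$ over $T$ depends on this mixture with slope $O(\varepsilon+d)$, so it is confined to a window of length $O((\varepsilon+d)^2)$.

Now let the row player promise the column player a random amount for playing $H$. If the cap is much longer than the window, then most likely she can no longer be indifferent between $H$ and $T$. In that case every equilibrium puts almost all her weight on $H'$ or $T'$, and the row player takes almost the whole surplus. Safe increments are therefore *quadratic* in $\varepsilon+d$. Merely getting from $d=0$ to $d=\varepsilon$ takes $\Omega(1/\varepsilon)$ rounds.

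Our lower bound makes this argument precise, in games with small integer payoffs that generate $\varepsilon$ through their own equilibrium conditions. With two players, $\varepsilon$ is exponentially small in the number of actions. With three, it is doubly exponentially small. We also give a protocol that matches both bounds up to the constants in the exponents.

### 1.1 Scope of the Lower Bound

The lower bound applies to all subgame perfect equilibria, whatever punishments they use, and to history-dependent caps. It has three restrictions.

First, as in [7], all players face the same cap. Second, no cap exceeds a small constant fraction of the payoff range; we make no claim about larger commitments. Third, the bound concerns improvements on the original equilibrium. With three or more players, it covers every equilibrium that harms nobody and captures a tenth of the surplus. With two players, it covers every equilibrium that gives each a quarter of the surplus.

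### 1.2 Related Work

The closest work is [7], which introduces the model and gives neither an explicit cap nor a lower bound on the number of rounds. It builds on Jackson and Wilkie [8], who study one round of unbounded commitments. They show that efficiency can fail, and also that three or more players can use simultaneous promises to protect an equilibrium. A lower bound must therefore do more than exhibit a fragile equilibrium: it must defeat every attempt by the other players to reinforce it. Later work studies other payment institutions [10] and sender-receiver games [6]. We know of no subsequent bounds on the cap or the duration of the staged protocol.

Gradual concessions also arise in contribution and bargaining games [1, 2], in games with irreversible cooperation [11], and in disarmament games [4]. These models do not allow arbitrary outcome-contingent transfers.

Our construction enforces arithmetic relations between probabilities, an idea familiar from Daskalakis, Goldberg and Papadimitriou [3]. Etessami and Yannakakis [5] used repeated squaring to show that extremely accurate approximate equilibria of three-player games can be far from exact ones. What we add is the quadratic window, which turns this kind of sensitivity into a bound on time that survives adaptive caps.

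Our protocol borrows from [7] the use of piecewise linear paths of games, row operations, and perturbations that preserve a gradient. We make these steps quantitative, and give different arguments for two cases (Appendices A.2 and A.4).

Section 2 describes the model and Section 3 states the results. Section 4 proves the lower bound, and Section 5 lists open problems. Appendices A and B prove the upper bounds.

## 2 Basic Definitions and Notation

### 2.1 Normal-form games

The number of players $n\ge2$ is fixed, and all implicit constants depend only on $n$. We write $u_i$ for player $i$'s payoff in the original game $\Gamma$, and $G_i$ for her payoff in another game $G$ with the same actions. The distance $d(G,G')$ is the largest difference between corresponding payoffs.

Welfare is $w=\sum_i u_i$, and its maximum is $w_{\max}$. The *surplus* over an equilibrium $\sigma$ is $S=w_{\max}-w(\sigma)$. A *target* for $\sigma$ is a vector $x$ with $\sum_i x_i=w_{\max}$ and $x_i>u_i(\sigma)$ for all $i$.

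### 2.2 Commitment games

In a round with cap $\delta$, the players simultaneously promise nonnegative payments for each outcome. A payment goes to another player or is burned, and each player promises at most $\delta$ in total on each outcome. The promises are announced and incorporated into the payoffs. The players then vote publicly. If all vote to continue, another round begins. Otherwise they play the current game. A round moves the game by at most $n\delta$ and never increases the welfare of an outcome.

A *cap rule* sets the cap at the start of each round as a function of the public history. Constant rules give the protocol of [7]. We also let the players observe a public uniform random signal just before the final game. The lower bound holds with or without this signal. The upper bound uses it only to ensure that equilibria exist in subgames that no single deviator can reach.

A *commitment equilibrium* is a subgame perfect equilibrium $\tau$, possibly randomized, whose commitment phase ends almost surely on path. Its expected net payoffs are $u_i(\tau)$, and it *implements* $x$ if these equal $x$. The payoffs assigned to endless play will not matter.

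**Definition 1.** A commitment equilibrium $\tau$ *substantially improves* $\sigma$ if

- $n=2$ and $u_i(\tau)\ge u_i(\sigma)+S/4$ for both players, or
- $n\ge3$, $u_i(\tau)\ge u_i(\sigma)$ for all $i$, and $\sum_i u_i(\tau)\ge w(\sigma)+S/10$.

In both cases, an equal division of the surplus qualifies.

### 2.3 Non-degenerate equilibria

Following [7], take one variable for each action in the support of $\sigma$. The *characteristic function* $f_\sigma$ lists, for each player, the sum of her variables and the expected payoff differences between one fixed support action and her other support actions. The *residuals* are the losses, at $\sigma$, from switching to actions outside the support. The equilibrium is *non-degenerate* if the Jacobian $Df_\sigma(\sigma)$ is invertible and all residuals are positive.

**Definition 2.** Let $\sigma$ be non-degenerate and let $x$ be a target. The *condition number* $K$ is the maximum of the following quantities:

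- $2$, the numbers of actions, and the absolute values of the payoffs;
- the operator norm of $Df_\sigma(\sigma)^{-1}$;
- the reciprocals of the positive probabilities in $\sigma$, of the residuals, and of the gains $x_i-u_i(\sigma)$.

## 3 Main Results

Our main result is the following lower bound.

**Theorem 1.** *For each $n\ge2$ there are constants $c,C>0$ such that the following holds. Let $k\ge3$ and $N\ge Ck$ be integers, and put*

$$\varepsilon=N^{-k}\ \text{ if } n=2,\qquad \varepsilon=N^{-2^{k-1}}\ \text{ if } n\ge3.$$

*There is an $n$-player game with at most $2k+5$ actions per player and payoffs in $\frac1N\mathbb Z\cap[-C,C]$ that has a unique Nash equilibrium $\sigma$. This equilibrium is non-degenerate and has surplus $S\ge100$. Under every cap rule whose caps are at most $c$:*

*(a) every commitment equilibrium that substantially improves $\sigma$ lasts at least $1/(Ck\varepsilon)$ rounds with probability at least $1/25$;*

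*(b) no such equilibrium exists if the first cap is at least $Ck\varepsilon^2$.*

In the other direction, the condition number controls both the cap and the duration.

**Theorem 2.** *For each $n\ge2$ there is a constant $C$ such that the following holds. Let $\sigma$ be a non-degenerate equilibrium, and let $x$ be a target with condition number $K$. For every fixed cap $0<\delta\le K^{-C}$, some commitment equilibrium implements $x$ in at most $K^C/\delta$ rounds, with deterministic play on path.*

### 3.1 Worst-Case Bounds

An *$(m,U)$-instance* consists of a game with at most $m$ actions per player and integer payoffs in $[-U,U]$, a non-degenerate equilibrium $\sigma$, and a target with $x_i\ge u_i(\sigma)+1$ for all $i$.

Fix a sufficiently small constant $c'>0$. For each instance, take the infimum of the expected number of rounds over all cap rules bounded by $c'U$ and all equilibria that implement the target. Let $R_n(m,U)$ be the supremum of this value over instances. Let $D_n(m,U)$ be the supremum of those $D$ for which every instance can be implemented with every fixed cap in $(0,D]$.

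**Corollary 1.** *If $m$ and $U/m$ are sufficiently large, then $R_n(m,U)$ and $1/D_n(m,U)$ are both*

$$U^{\Theta(m)}\ \text{ for } n=2,\qquad U^{2^{\Theta(m)}}\ \text{ for each fixed } n\ge3.$$

## 4 Proof of Theorem 1

We first define the game and locate the equilibria of its perturbations. We then prove that the window is short and deduce the bound on rounds.

Throughout, $\theta=1/N$, $B=10^4$, and $N\ge C_0k$ for a sufficiently large constant $C_0$. Note that $\varepsilon\le\theta^3$. Constants hidden in $O(\cdot)$ do not depend on $C_0$, on $c$, or on the constant $C_1$ introduced below.

### 4.1 The game

Player 1 has actions $h_0,t_0$ and *chain actions* $h_1,\dots,h_k$. A second list of chain actions $t_1,\dots,t_k$ belongs to player 1 if $n=2$, and to player 3 if $n\ge3$. In the latter case player 3 also has an *idle* action. Any further players have one action and payoff zero.

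Let $\alpha_j$ and $\beta_j$ be the probabilities of $h_j$ and $t_j$, and put

$$z=\alpha_0-\beta_0,\qquad \mu=\sum_{j=1}^k(\alpha_j+\beta_j),\qquad \tilde z=\begin{cases}\alpha_k-\beta_k&\text{if } n=2,\\ z\beta_k&\text{if } n\ge3.\end{cases}$$

We specify payoffs through their expectations. Each formula is affine in each player's strategy, so it defines a normal-form game. Player 2 has five actions with payoffs

$$H:\ \theta\tilde z,\qquad T:\ -\theta\tilde z,\qquad H':\ z-\beta_k,\qquad T':\ -z-\beta_k,\qquad Z:\ \mu-3\theta.$$

She also has *tests* $X_j,Y_j$ for $1\le j\le k$, with the following payoffs.

| | $X_j$ | $Y_j$ |
|---|---|---|
| $n=2$ | $\alpha_j-\theta\alpha_{j-1}$ | $\beta_j-\theta\beta_{j-1}$ |
| $n\ge3$, $j=1$ | $\alpha_1-\theta$ | $\beta_1-\theta$ |
| $n\ge3$, $j\ge2$ | $\alpha_j-\alpha_{j-1}\beta_{j-1}$ | $\beta_j-\alpha_{j-1}\beta_{j-1}$ |

All her payoffs lie in $[-2,2]$. Let $q$ be her mixed strategy, and put

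$$y=100(q_H-q_T)+q_{H'}-q_{T'}.$$

The actions of players 1 and 3 give their owners the *base payoffs*

$$h_0:\ -y,\qquad t_0:\ y,\qquad h_j:\ \theta-q_{X_j}-q_Z,\qquad t_j:\ \theta-q_{Y_j}-q_Z,\qquad \text{idle}:\ 0,$$

where $j\ge1$. In addition, player 1 gets a *bonus* $B$ whenever player 2 plays neither $H$ nor $T$. If $n\ge3$, player 3 loses $B$ on those outcomes. These last terms do not affect best responses. This completes the definition of $\Gamma$.

The tests all have payoff zero exactly when the chain probabilities take the values

$$(\hat\alpha_j,\hat\beta_j)=(\theta^j\alpha_0,\theta^j\beta_0)\ \text{ if } n=2,\qquad \hat\alpha_j=\hat\beta_j=\theta^{2^{j-1}}\ \text{ if } n\ge3.$$

These values are at most $\theta^j$, and for $j=k$ they are at most $\varepsilon$. Let $\sigma$ be the profile with these chain probabilities, with $z=0$, and with

$$q_{X_j}=q_{Y_j}=\theta,\qquad q_H=q_T=(1-2k\theta)/2.$$

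At $\sigma$ all base payoffs vanish, as do the payoffs of $H$, $T$ and the tests. The actions $H'$, $T'$ and $Z$ have negative payoffs. Thus $\sigma$ is an equilibrium with positive residuals, and

$$u_1(\sigma)=2k\theta B\le1,\qquad u_2(\sigma)=0.$$

### 4.2 Equilibria of nearby games

For strategy profiles, $\|\cdot\|_1$ denotes the sum over players of the $\ell_1$ distances.

**Lemma 1.** *Let $d(G,\Gamma)\le d\le1/100$, and let $\pi$ be an equilibrium of $G$ at which $H$ or $T$ is a best response.*

*(i) The actions $h_0$, $t_0$ and idle (if present) have positive probability. Moreover, $|y|\le d$, $\mu\le4\theta+2d$, and $\beta_k,|z|,|\tilde z|=O(\varepsilon+d)$.*

*(ii) If $d\le\theta^2$, then $q_Z=0$, every test has positive probability, and $\|\pi_{-2}-\sigma_{-2}\|_1=O(k(\varepsilon+d))$.*

*Proof.* In this proof, payoffs are evaluated in $\Gamma$ and best responses refer to $G$. Put $\rho=\theta|\tilde z|+2d\le\theta+2d$. Comparison with $H$ and $T$ shows that every action of player 2 has payoff at most $\rho$, and that every best response has payoff at least $-2d$.

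(i) The payoff of $Z$ gives $\mu\le3\theta+\rho\le4\theta+2d$. The tests give, by induction on $j$,

$$\alpha_j\le\hat\alpha_j+2\rho,\qquad \beta_j\le\hat\beta_j+2\rho. \tag{1}$$

Indeed, each test contributes an error of at most $\rho$. The error inherited from the previous index is at most $2\theta\rho\le\rho$ if $n=2$, and at most $4\rho(\theta+\rho)\le\rho$ if $n\ge3$.

It follows that $|\tilde z|\le\max(\alpha_k,\beta_k)\le\varepsilon+2\rho$. Substituting into the definition of $\rho$ gives $\rho\le\varepsilon+4d$. The payoffs of $H'$ and $T'$ give $|z|\le\beta_k+\rho\le\varepsilon+3\rho$. Since $\mu+|z|<1$, the actions $h_0$, $t_0$ and idle are all played. Indifference between $h_0$ and $t_0$ in $G$ gives $|y|\le d$.

(ii) Now $\rho\le5\theta^2$. By (1),

$$\mu\le\frac{2\theta}{1-\theta}+20k\theta^2\le\frac52\theta .$$

So $Z$ has payoff at most $-\theta/2<-2d$ and is not played. Comparing $h_j$ with $h_0$ gives $\theta-q_{X_j}\le3d$, so $q_{X_j}>0$. Comparing $t_j$ with $h_0$ or idle gives $q_{Y_j}>0$ in the same way.

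All tests therefore have payoffs in $[-\rho,\rho]$, and the induction behind (1) yields $|\alpha_j-\hat\alpha_j|,|\beta_j-\hat\beta_j|\le2\rho$. If $n\ge3$, the claimed distance follows from the bound on $z$ and the fact that probabilities sum to one. If $n=2$, that fact gives

$$(\alpha_0+\beta_0)\sum_{j=0}^k\theta^j=1+O(k\rho).$$

Hence $\alpha_0$ and $\beta_0$ are within $O(k\rho+|z|)$ of their values in $\sigma$. Summing the errors along the chains gives the claim. ∎

**Lemma 2.** *The profile $\sigma$ is the only equilibrium of $\Gamma$, and it is non-degenerate.*

*Proof.* Consider an equilibrium at which neither $H$ nor $T$ is a best response. Then every action that player 2 uses has positive payoff. If she uses $H'$, then $z>0$ and she does not use $T'$. Hence $y>0$ and $\alpha_0=0$, contradicting $z>0$. The same argument excludes $T'$.

If she uses a test or $Z$, then some chain action that it penalizes is played. The owner of that action can secure a nonnegative base payoff, so the test, or $Z$, has probability at most $\theta$. Her probabilities thus sum to at most $(2k+1)\theta<1$, a contradiction.

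Lemma 1 therefore applies to every equilibrium, with $d=0$. We get $y=q_Z=0$, and all tests have payoff $\theta|\tilde z|\ge0$. By induction every chain action is played, so every test has probability exactly $\theta$.

Next, $\tilde z$ has the same sign as $z$. For $n\ge3$ this holds because $\beta_k>0$. For $n=2$, the equal payoffs of $X_j$ and $Y_j$ give $\tilde z=\theta^kz$. If $z>0$, then $H$ beats $T$ and $H'$ beats $T'$. The remaining probability $1-2k\theta$ then lies on $H$ and $H'$, which makes $y>0$. The case $z<0$ is symmetric. Thus $z=0$, the tests have payoff zero, $H'$ and $T'$ are unused, and $y=0$ gives $q_H=q_T$. The equilibrium is $\sigma$.

Finally, take a vector in the kernel of $Df_\sigma(\sigma)$, and denote derivatives along it by dots. It preserves each player's total probability. Because $H$ and $T$ have opposite payoffs, the derivatives of $\tilde z$ and of all test payoffs vanish. For $n=2$ this gives $\dot\alpha_j=\theta^j\dot\alpha_0$, $\dot\beta_j=\theta^j\dot\beta_0$ and $\theta^k\dot z=0$. For $n\ge3$ it gives $\dot\alpha_j=\dot\beta_j=0$ for $j\ge1$, and $\beta_k\dot z=0$. In both cases, normalization makes all coordinates of players other than 2 vanish.

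Similarly, the equations of players 1 and 3 give $\dot y=0$ and $\dot q_{X_j}=\dot q_{Y_j}=0$. Hence $\dot q_H=\dot q_T=0$, and the kernel is trivial. ∎

### 4.3 The window

Call an equilibrium *quiet* if $q_H+q_T\ge1/20$. Given a game $G$, let $G^s$ be the game obtained when player 1 promises $s$ to player 2 on every outcome in which she plays $H$.

**Proposition 1.** *There are constants $C_1,c>0$ such that the following holds. Suppose that $C_1k\varepsilon^2\le\delta\le c$ and $d(G,\Gamma)\le\varepsilon+n\delta$. If $s,s'\in[0,\delta]$ and both $G^s$ and $G^{s'}$ have quiet equilibria, then $|s-s'|<\delta/20$.*

*Proof.* Both games are within $d=\varepsilon+(n+1)\delta$ of $\Gamma$, and we choose $c$ so that $d\le1/100$. Let $\pi$ and $\pi'$ be the quiet equilibria. Lemma 1 gives $|y|\le d$, so $|q_H-q_T|\le(1+d)/100$. Hence $H$ and $T$ are both played in each of them.

For an action $F$ of player 2, put $E_F(\pi)=(G_2-u_2)(F,\pi_{-2})$. Then

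$$|E_F(\pi)-E_F(\pi')|\le d\,\|\pi_{-2}-\pi'_{-2}\|_1. \tag{2}$$

Indifference between $H$ and $T$ says that

$$s=E_T(\pi)-E_H(\pi)-2\theta\tilde z(\pi), \tag{3}$$

and likewise for $s'$ and $\pi'$.

*Case 1: $\delta\ge\varepsilon$.* Here $d=O(\delta)$. By Lemma 1(i), $\tilde z=O(\delta)$ in both equilibria. Also, $\pi_{-2}$ and $\pi'_{-2}$ are within $O(\theta+\delta)$ of the profile in which player 1 mixes evenly between $h_0$ and $t_0$ and player 3, if present, is idle. By (2) and (3),

$$|s-s'|=O(\delta(\theta+\delta)).$$

This is less than $\delta/20$ when $C_0$ is large and $c$ is small.

*Case 2: $\delta<\varepsilon$.* Here $d\le(n+2)\varepsilon\le\theta^2$. By Lemma 1(ii) and (2), each $E_F$ changes by $O(k\varepsilon^2)$ between $\pi$ and $\pi'$. We claim that the same holds for $\tilde z$.

If $n\ge3$, then $|\tilde z|=|z|\beta_k=O(\varepsilon^2)$. If $n=2$, indifference between $X_j$ and $Y_j$ gives

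$$\alpha_j-\beta_j=\theta(\alpha_{j-1}-\beta_{j-1})+E_{Y_j}-E_{X_j},$$

and therefore

$$\tilde z=\varepsilon z+\sum_{j=1}^k\theta^{k-j}(E_{Y_j}-E_{X_j}).$$

Since $z=O(\varepsilon)$, the claim follows. Now (3) gives $|s-s'|=O(k\varepsilon^2)$, which is less than $\delta/20$ when $C_1$ is large. ∎

### 4.4 Counting rounds

*Proof of Theorem 1.* Put $\delta_*=C_1k\varepsilon^2$ and $R=\lfloor\varepsilon/(n\delta_*)\rfloor$. For large $C_0$ we have $R\ge1$. Fix a cap rule bounded by $c$ and a commitment equilibrium $\tau$. Divide its plays into three events:

- $\mathcal A$: one of the first $R$ rounds is played with a cap of at least $\delta_*$;
- $\mathcal E$: this does not happen, and the commitment phase ends within $R$ rounds;
- $\mathcal L$: this does not happen, and round $R+1$ begins.

During the first $R$ rounds, the game stays within $\varepsilon$ of $\Gamma$ for as long as the caps stay below $\delta_*$.

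We first bound player 1's payoff from below. In an equilibrium of a game within $d$ of $\Gamma$, he gets at least what an even mixture of $h_0$ and $t_0$ would give him, which is at least

$$B(1-q_H-q_T)-d. \tag{4}$$

On $\mathcal A$, consider the first round whose cap $\delta$ is at least $\delta_*$. Player 1 can draw $s$ uniformly from $\{0,\delta/20,\dots,\delta\}$, promise only the payment $s$ on $H$, and vote to stop. The other players' promises in that round are independent of $s$. Whatever they are, they produce a game $G$ within $\varepsilon+n\delta$ of $\Gamma$. By Proposition 1, at most one of the 21 games $G^s$ has a quiet equilibrium. By (4), this deviation yields at least

$$\frac{20}{21}\cdot\frac{19}{20}B-1\ge9000.$$

So his expected payoff under $\tau$, conditional on $\mathcal A$, is at least $9000$. Conditional on $\mathcal E$ it is at least $-1$, by (4). Conditional on $\mathcal L$ it is also at least $-1$. Indeed, in round $R+1$ he can promise nothing, stop, and mix evenly between $h_0$ and $t_0$, and the others' promises cannot lower his payoffs.

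Now suppose that $\tau$ substantially improves $\sigma$.

*Two players.* The outcome $(h_0,H')$ has welfare $B$, and $w_{\max}\le B+3$. Thus $S\ge B-1$ and $u_2(\tau)\ge2499$. Player 2's conditional expected payoff is at most $1003$ on $\mathcal A$, at most $3$ on $\mathcal E$, and at most $10004$ on $\mathcal L$. Hence $2499\le1003+10004\Pr[\mathcal L]$, which gives $\Pr[\mathcal L]>1/25$.

*Three or more players.* The bonus cancels out of welfare. We have $w(\sigma)=0$ and $100\le S\le103$, where the lower bound comes from $(t_0,H,\text{idle})$. As nobody is harmed, $u_1(\tau)\le u_1(\sigma)+S\le104$. Hence $9000\Pr[\mathcal A]-1\le104$, and $\Pr[\mathcal A]<0.012$.

On $\mathcal E$, the final equilibrium has $|y|\le1$. This follows from Lemma 1 if $H$ or $T$ is played, and from the definition of $y$ otherwise. Its welfare is thus at most $1+2+\theta\le4$. Consequently,

$$10\le\sum_i u_i(\tau)\le4+103\,(0.012+\Pr[\mathcal L]),$$

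and again $\Pr[\mathcal L]>1/25$.

On $\mathcal L$ there are at least $R+1\ge1/(nC_1k\varepsilon)$ rounds, which proves (a) for large $C$. If the first cap is at least $\delta_*$, then $\Pr[\mathcal A]=1$ and $\Pr[\mathcal L]=0$, which proves (b). The remaining assertions follow from the construction and Lemma 2. ∎

## 5 Conclusion

Small commitments can secure efficient Pareto improvements, but the time they need can be exponential with two players and doubly exponential with three. Among protocols with small common caps, adapting the cap to the history can improve at most the constants in these exponents.

Our argument leaves three ways in which the protocol might be made faster. The first is to give different players different caps, since our deviation needs player 1's cap to be comparable to the others'. The second is to allow only money burning, since the deviation pays an opponent. The third is to accept approximate equilibria in the final game. It would be useful to determine the round complexity of each variant.

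## Appendix A. Proof of Theorem 2

Fix a welfare-maximizing outcome $a^*$. Call a quantity *moderate* if its absolute value is at most $K^{O(1)}$, and *noticeable* if it is at least $K^{-O(1)}$. The target is moderate, since $|x_i|\le2nK$.

We construct a path of games, independent of $\delta$, made of $O(1)$ segments of moderate length. We then choose $C$ large enough in terms of the finitely many exponents that occur.

### A.1 Safe paths

A segment from $G$ to $G'$ is *feasible* if no outcome has higher welfare in $G'$ than in $G$. A *$j$-deviation* from it is a game $G''$ within $\delta$ of some point of the segment, with welfare at most $w_{\max}$ at $a^*$, such that at every outcome

$$G''_j\le\max(G_j,G'_j),\qquad G''_i\ge\min(G_i,G'_i)\quad\text{for } i\ne j.$$

The segment is *safe* if it is feasible and, for every $j$, every $j$-deviation has an equilibrium that gives $j$ at most $x_j$.

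**Lemma 3.** *Suppose that $O(1)$ safe segments of moderate length lead from $\Gamma$ to a game in which $a^*$ is an equilibrium with payoffs $x$. Then $x$ can be implemented in $K^{O(1)}/\delta$ rounds, with deterministic play on path.*

*Proof.* Divide the segments into steps of length at most $\delta$. In each step and at each outcome, the players whose payoffs should fall pay the required amounts. These payments cover the required increases, and the remainder is burned. After the last step, everyone votes to stop and plays $a^*$.

If $j$ alone changes her promises, or alone stops early, the resulting game is a $j$-deviation. After changed promises, everyone votes to stop. In both cases the players use an equilibrium that gives $j$ at most $x_j$. After simultaneous deviations, they stop and use any equilibrium. Whenever all are supposed to stop, the final play does not depend on the votes, so no single vote matters. No deviation described so far is profitable.

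It remains to specify play in an off-path round, which is reached only if everyone votes to continue against these instructions. Let everyone vote to stop after that round. Simon and Zame [12] prove that, on compact metric strategy spaces, a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values has a measurable selection that admits a mixed equilibrium. Apply this to the correspondence that maps the round's promises to the convex hull of the resulting equilibrium payoffs. The public signal realizes the selected payoffs. ∎

Call $G$ *regular* if its payoffs are moderate, $G_i(\sigma)\le u_i(\sigma)$ for all $i$, and $\sigma$ is an equilibrium of $G$ with noticeable residuals and a moderate inverse Jacobian.

**Lemma 4.** *A feasible segment of games that are regular, with uniform bounds, is safe.*

*Proof.* Let $G$ be regular, with characteristic function $f$ and $J=Df(\sigma)$. Let $\bar f$ be the corresponding function of a game within $\delta$ of $G$, and put

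$$\Phi(p)=p-J^{-1}\bigl(\bar f(p)-f(\sigma)\bigr).$$

The polynomials involved have bounded degree, moderately many terms and moderate coefficients. So there is a moderate $M\ge1$ such that $\|\Phi(\sigma)-\sigma\|\le M\delta$, and $\|D\Phi(p)\|\le M(\delta+\|p-\sigma\|)$ whenever $\|p-\sigma\|\le1$.

If $\delta\le1/(6M^2)$, then $\Phi$ is a contraction of the ball of radius $2M\delta$ around $\sigma$. Its fixed point satisfies the normalization and indifference equations. Its probabilities, residuals and payoffs differ from those of $\sigma$ in $G$ by a moderate multiple of $\delta$. For large $C$, it is therefore an equilibrium with payoffs at most $u_i(\sigma)+1/K\le x_i$. ∎

Let $Q=\{i:\sigma_i(a_i^*)<1\}$. This set is nonempty because $\sigma$ is inefficient. For $i\in Q$ we have $1-\sigma_i(a_i^*)\ge1/K$.

### A.2 A strict equilibrium next to the target

Suppose that $Q=\{k\}$. The other players are pure, so $k$'s variables occur in $f_\sigma$ only in her normalization. Non-degeneracy then forces her to be pure as well. Thus $\sigma$ is a strict equilibrium that differs from $a^*$ only in $k$'s action.

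In this case one cannot give $k$ the payoff $x_k$ at $a^*$ and keep $\sigma$ an equilibrium without also raising her payoff at $\sigma$. The next lemma raises it to exactly $x_k$.

**Lemma 5.** *Let $G$ have moderate payoffs and welfare $w_{\max}$ at $a^*$. Suppose that $b=(b_k,a^*_{-k})\ne a^*$ is a strict equilibrium with noticeable margins, and that $G_i(b)\le x_i$ for all $i$. Then three safe segments of moderate length lead from $G$ to a game in which $a^*$ is an equilibrium with payoffs $x$.*

*Proof.* Fix a player $\ell\ne k$ and a sufficiently large moderate $L$. Use the following segments.

1. Every player burns $L$ on all outcomes other than $a^*$ and $b$.
2. At $b$, player $\ell$ pays $k$ until $k$ has $x_k$. At $a^*$, each player $i\notin\{k,\ell\}$ is brought to $x_i$ by transfers to or from $\ell$.
3. At $a^*$, player $\ell$ pays $k$ until $k$ has $x_k$.

On the first two segments, $b$ keeps noticeable margins and payoffs at most $x$. So these segments are safe.

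Let $G''$ be a $j$-deviation from the third segment. By the choice of $L$, whichever of $a^*$ and $b$ player $k$ weakly prefers is an equilibrium. If she weakly prefers $b$, use $b$, which gives $j$ at most $x_j$. Otherwise use $a^*$. For $j\ne\ell$, the definition of a deviation gives $G''_j(a^*)\le x_j$. For $j=\ell$, we have $G''_k(a^*)>G''_k(b)\ge x_k$, and $G''_i(a^*)\ge x_i$ for $i\notin\{k,\ell\}$. The welfare bound then gives $G''_\ell(a^*)<x_\ell$.

In the final game, the payoffs at $a^*$ are $x$ and $k$ is indifferent between $a^*$ and $b$. So $a^*$ is an equilibrium. ∎

### A.3 The general case

Now let $|Q|\ge2$. We use two kinds of feasible segments.

Let $\chi_i(a)=\mathbf 1[a_{-i}\ne a^*_{-i}]$. Given a moderate vector $v$ with sum $w_{\max}$, a *settlement at $v$* replaces each $G_i$ by

$$G_i+v_i-G_i(a^*)-L\chi_i,$$

where $L\ge K\max_i|v_i-G_i(a^*)|$ is moderate. It sets the payoffs at $a^*$ to $v$ and preserves all payoff differences between a player's own actions. Since $\chi_i$ has expectation at least $1/K$ under $\sigma$, no payoff at $\sigma$ rises. Thus a settlement preserves regularity.

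Let $\varphi(a_{-i})$ have expectation zero under $\sigma_{-i}$. A *shear* of player $i$'s action $r$ by $\varphi$ adds

$$\lambda\bigl(\mathbf 1[a_i=r]\,\varphi(a_{-i})-\max(\varphi(a_{-i}),0)\bigr)$$

to her payoff, with $\lambda$ running from $0$ to a moderate value. A shear only burns money, and it keeps $\sigma$ an equilibrium with the same residuals. It leaves the payoff at $a^*$ unchanged if $r=a_i^*$ and $\varphi(a^*_{-i})>0$, or if $r\ne a_i^*$ and $\varphi(a^*_{-i})<0$.

Start with a settlement at $x$. Then, for each player $i$ in turn, make $a_i^*$ a best response to $a^*_{-i}$ by shearing $a_i^*$ with a function whose value at $a^*_{-i}$ is noticeable. We must do so while keeping the inverse Jacobian moderate. Put $\varphi_k=\mathbf 1[a_k=a_k^*]-\sigma_k(a_k^*)$.

*Case 1: $Q\setminus\{i\}$ contains two players $k,\ell$.* Use $\varphi_k\varphi_\ell$. Its expectation vanishes to second order at $\sigma$, so the Jacobian does not change.

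*Case 2: $Q=\{i,k\}$ and $a^*$ is outside the support of $\sigma$.* Use $\varphi_k$. The term $\mathbf 1[a_i=a_i^*]\varphi_k$ vanishes on the support, so $f_\sigma$ does not change.

*Case 3: $Q=\{i,k\}$ and $a^*$ is in the support of $\sigma$.* The two players have supports of equal size. Otherwise, some nonzero change in the larger player's variables would preserve both her normalization and her opponent's indifference equations, and the Jacobian would be singular.

Apply the Jacobian to the vector that moves $\sigma_k$ to the pure action $a_k^*$. This vector has norm at least $1/K$, so its image has noticeable norm. The only nonzero entries of the image are payoff differences between $i$'s support actions against $a^*_{-i}$. Hence there is a support action $s$ such that

$$|G_i(s,a^*_{-i})-G_i(a^*)|\ \text{ is noticeable.} \tag{5}$$

Suppose that $i$'s support contains a third action $r$. First shear $r$ by $\pm(G_i(s,\cdot)-G_i(a_i^*,\cdot))$, choosing the sign that is negative at $a^*_{-i}$. Continue until $s$ beats $r$ by at least $1$ against $a^*_{-i}$. Then shear $a_i^*$ by the current value of $G_i(s,\cdot)-G_i(r,\cdot)$.

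Up to a term common to all her actions, each of these shears adds to one action's payoff $\lambda$ times the difference between the payoffs of two other support actions. It therefore composes $f_\sigma$ with a linear map whose inverse is obtained by changing the sign of $\lambda$. The inverse Jacobian stays moderate.

Lemmas 3 and 4 now prove the theorem, except in Case 3 with supports of size two.

### A.4 Two players with binary supports

Let $Q=\{1,2\}$, with supports $\{a_i^*,b_i\}$. After the settlement at $x$, let every player $i$ burn enough on her actions outside the support that $a_i^*$ dominates them by at least $1$. This preserves regularity.

For $i\in\{1,2\}$, with all further players at $a^*$, define

$$\mu_i=G_i(a^*)-G_i(b_i,a^*_{3-i}),\qquad \nu_i=G_i(b_i,b_{3-i})-G_i(a_i^*,b_{3-i}).$$

Indifference gives $\sigma_{3-i}(a^*_{3-i})\mu_i=\sigma_{3-i}(b_{3-i})\nu_i$. Together with (5), this shows that $\mu_i$ and $\nu_i$ have the same sign and noticeable absolute values.

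*Both $\mu_i$ are positive.* Then $a^*$ is already an equilibrium.

*Both are negative.* Then $b=(b_1,a^*_{-1})$ is a strict equilibrium with noticeable margins. Perform a settlement at $(x_1+\mu_1,\ x_2-\mu_1,\ x_3,\dots,x_n)$ with large $L$. At $b$, player 1 now gets exactly $x_1$. Every other player $i$ gets at most $x_i$, since $\chi_i(b)=1$. Apply Lemma 5.

*The signs differ, say $\mu_1<0<\mu_2$.* Perform another settlement at $x$ with large $L$, so that $G_j\le M-L\chi_j$ for a moderate $M$ independent of $L$. Then let player 1 burn $|\mu_1|$ at $(b_1,a^*_{-1})$, which makes $a^*$ an equilibrium.

To see that this last segment is safe, take any equilibrium $\pi$ of a $j$-deviation. If $j$ plays $a_j^*$ with positive probability, her payoff is that of $a_j^*$. This is at most $x_j$ once $M-L\le x_j$. Otherwise $j\in\{1,2\}$, and she plays $b_j$ with certainty. If $j=1$, then player 2 plays $b_2$, because $\nu_2>2\delta$. If $j=2$, optimality of $b_2$ requires

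$$\pi_1(a_1^*)\mu_2-\pi_1(b_1)\nu_2\le2\delta\le\mu_2/2 .$$

In both cases $\chi_j$ has expectation at least $\mu_2/(2\mu_2+2\nu_2)$, which is noticeable and independent of $L$. A moderate $L$ thus holds $j$'s payoff to at most $x_j$. By Lemma 3, this completes the proof of Theorem 2. ∎

## Appendix B. Proof of Corollary 1

*Lower bounds.* Take $c$ and $C$ from Theorem 1, enlarging $C$ if necessary, and let $c'\le c/(2C)$. Put $k=\lfloor(m-5)/2\rfloor$ and $N=\lfloor U/C\rfloor$. When $m$ and $U/m$ are large, we have $k\ge3$ and $N\ge\max(Ck,\sqrt U)$.

Multiply the game of Theorem 1 by $N$, and take the equal division of the surplus as the target. This is an $(m,U)$-instance. Since $c'U\le cN$, the theorem gives

$$R_n(m,U)\ge\frac1{25\,Ck\varepsilon}\ge\frac1{25N\varepsilon},\qquad D_n(m,U)\le N\cdot Ck\varepsilon^2\le(N\varepsilon)^2 .$$

Substituting the value of $\varepsilon$ gives the stated lower bounds.

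*Upper bounds.* By Theorem 2, it suffices to bound $K$.

If $n=2$, then $f_\sigma$ is linear. Its matrix has order at most $2m$ and integer entries of absolute value at most $2U$. Cramer's rule bounds its inverse, and the reciprocals of the positive probabilities and residuals, by $(mU)^{O(m)}$. Thus $K\le U^{O(m)}$.

If $n\ge3$, we use the following case of Theorem 1 of [9]. Let $V$ be a compact connected component of the real zero set of $s$ integer polynomials in $\ell\ge2$ variables, and let $g$ be another integer polynomial. Suppose that all these polynomials have degree at most an even number $D$ and coefficients bounded in absolute value by $H\ge2\ell+2s$. If the minimum of $g$ on $V$ is nonzero, then its absolute value is at least

$$\bigl(2^{4-\ell/2}HD^\ell\bigr)^{-\ell2^\ell D^\ell}.$$

Apply this to the equations $f_\sigma(p)=f_\sigma(\sigma)$ and $\|v\|^2=1$, where $v$ has the same dimension as $p$. The coefficients are integers, because the entries of $f_\sigma(\sigma)$ are $0$ or $1$. By non-degeneracy, $\sigma$ is an isolated solution of the first system. Hence $V=\{\sigma\}\times\{v:\|v\|=1\}$ is a compact connected component.

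Take $g$ to be, in turn, a coordinate of $p$, a residual, and $\|Df_\sigma(p)v\|^2$. Each has a positive minimum on $V$. We can take $\ell\le2nm$, $D=2n$ and $H=(mU)^{O(1)}$, so each minimum is at least $U^{-2^{O(m)}}$. Therefore $K\le U^{2^{O(m)}}$. ∎
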